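# On the limits of spectral embedding performance in dense full-rank stochastic block model graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cape, Tang and Priebe rank adjacency spectral embedding (ASE) against Laplacian spectral embedding (LSE) by a ratio $\rho^\star$ of Gaussian Chernoff informations. We determine the error probabilities for which this ratio is a proxy. The setting is a dense stochastic block model with a fixed invertible block matrix and deterministic block sizes. One vertex is classified from its embedded position by a rule of bounded algebraic complexity, which may be tuned on the rest of the graph. We prove a lower bound on the conditional error of every such rule and show that it is attained up to a factor $1+o(1)$.

Both embeddings have the oracle error exponent. ASE always loses a constant factor to the oracle, and so does LSE outside an explicit family of models. These constants give a ranking different from that of $\rho^\star$. In homogeneous balanced models, the threshold $4/3$ of Cape, Tang and Priebe becomes $2$. In their two-block core-periphery model, ASE is better at every fixed density when the core holds at least a fifth of the vertices. Near rank one, either embedding can be better by an arbitrarily large factor.

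## 1 Preface

The rows of a spectral embedding of a stochastic block model (SBM) graph are asymptotically Gaussian, and embeddings are often compared through the Chernoff information of their Gaussian limits. In a dense graph, however, misclassifying a vertex has exponentially small probability. A central limit theorem does not control such events.

This paper asks how small the error can actually be made after each embedding, and how much can be gained by choosing between them.

- Section 2 gives the model and reviews earlier work.
- Section 3 defines the embeddings and the decision rules.
- Section 4 states the lower bound and its attainment.
- Section 5 applies it to several forms of network structure.
- Section 6 discusses its scope.
- Section 7 contains the proofs.

## 2 Introduction

We work with the following model throughout.

**Definition 1 (SBM with one unlabeled vertex).** Fix $K\ge2$, an invertible symmetric matrix $B\in(0,1)^{K\times K}$, and a probability vector $\boldsymbol\pi$ with positive entries. Vertices $1,\dots,n$ have deterministic labels $\tau_j\in[K]$, with block sizes $n_r=n\pi_r+O(1)$. Vertex $0$ has a random label $\tau_0\sim\boldsymbol\pi$. Given the labels, distinct vertices $i,j$ are joined independently with probability $B_{\tau_i\tau_j}$.

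Write $A$ for the adjacency matrix on $1,\dots,n$, and $x\in\{0,1\}^n$ for the edges at vertex $0$. Let $P_k$ be the law of $x$ given $\tau_0=k$. ▲

Sarkar and Bickel (2015) studied how degree normalization changes the spread of embedded blocks. Tang and Priebe (2018) proposed comparing ASE and LSE by the Chernoff information of their limit laws, and Rubin-Delanchy et al. (2022) extended the limit theory to indefinite $B$. Cape, Tang and Priebe (2019), hereafter CTP, charted the resulting ratio $\rho^\star$. They read $\rho^\star>1$ as a preference for ASE and $\rho^\star<1$ as a preference for LSE. Park and Hao (2026) recently extended Gaussian comparisons to the matrices $D^{-\alpha}AD^{-\alpha}$, a centered version of which was studied by Tiomoko Ali and Couillet (2018).

A second line of work treats actual error probabilities. Zhang and Zhou (2016) relate the optimal exponent to a one-vertex testing problem, and Zhou and Li (2020) find the error of that test up to constants. Abbe et al. (2020) and Zhang (2023) obtain error exponents for particular spectral algorithms.

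The closest result is due to Zhou (2026). He reconstructs a vertex's edge counts into each block from regularized adjacency eigenpairs and degrees, and then applies a likelihood-ratio rule. For edge density $p$ with $np\to\infty$ and $np^2=O(1)$, the expected error is at most an unspecified constant times the oracle error. Our attaining rule uses the same idea of reconstructing counts.

Neither line of work decides which embedding permits the smaller error in the dense full-rank setting of CTP. We show that the answer lies in the constant factor, so it requires a lower bound that is sharp to that order. We prove such a bound for rules of bounded algebraic complexity and every rational $\alpha\in[0,1)$. We then evaluate it on two families studied by CTP:

1. two-block models that are homogeneous, core-periphery, or close to rank one;
2. homogeneous balanced models with $K$ blocks.

## 3 Preliminaries

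### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for an all-ones vector. The standard normal distribution function is $\Phi$. Put $v(p)=p(1-p)$ and $\operatorname{logit}p=\log(p/(1-p))$. The positive constants $c,C$ do not depend on $n$ or $x$.

Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix of vertices $1,\dots,n$. Then $N=Z^\top x$ counts the edges from vertex $0$ into each block. Put $\delta=B\boldsymbol\pi$ and $\Delta=\operatorname{diag}(\delta)$.

### 3.2 Embeddings and decision rules

**Definition 2 (Embedded position).** Let $A_+$ and $D_+$ be the adjacency and degree matrices on all $n+1$ vertices. For $\alpha\in[0,1)$, form $D_+^{-\alpha}A_+D_+^{-\alpha}$, giving isolated vertices zero rows and columns. Take its $K$ eigenvalues of largest modulus, and scale their unit eigenvectors by the square roots of these moduli. Call the resulting rows $\hat X_0,\dots,\hat X_n$. The case $\alpha=0$ is ASE, and $\alpha=\frac12$ is LSE.

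Let $\bar X_r$ be the mean of the rows $\hat X_j$ with $j\ge1$ and $\tau_j=r$. The *embedded position* of vertex $0$ is the vector $Y\in\mathbb R^K$ such that
$$\hat X_0=\sum_r Y_r\bar X_r .$$
Set $Y=0$ if the means are linearly dependent. ▲

These coordinates are unchanged by invertible linear maps of the embedding. They therefore remove the usual ambiguity up to an indefinite orthogonal transformation.

**Definition 3 (Rules and risks).** A subset of $\mathbb R^K$ has *order* $M$ if membership in it is determined by the signs of at most $M$ polynomials of degree at most $M$. A rule $\chi:\mathbb R^K\to[K]$ has order $M$ if each of its level sets does. For fixed $M$, let
$$R_\alpha=\inf_{\chi\text{ of order }M}\mathbb P[\chi(Y)\ne\tau_0\mid A].$$
Let $R_{\rm or}$ be the Bayes error of an oracle that observes $x$ and knows $B$, $\boldsymbol\pi$ and $\tau_1,\dots,\tau_n$. ▲

The rule may depend arbitrarily on $A$, the parameters and the other labels. The decision regions of $K$-means, Gaussian mixtures and polynomial discriminants of fixed degree all have bounded order. The restriction on order excludes lookup tables that recover $x$ from the remote digits of $Y$.

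## 4 Spectral embedding performance

Fix a pair $k<l$. We usually omit it from the notation. The Chernoff information per vertex between the *Bernoulli* laws $P_k$ and $P_l$ tends to
$$I_{kl}=\max_{0\le t\le1}\Big\{-\sum_r\pi_r\log\big(B_{kr}^tB_{lr}^{1-t}+(1-B_{kr})^t(1-B_{lr})^{1-t}\big)\Big\}.$$
Let $t\in(0,1)$ be the unique maximizer. Define $w\ne0$ and $m$ by
$$w_r=\operatorname{logit}B_{kr}-\operatorname{logit}B_{lr},\qquad 
\operatorname{logit}m_r=t\operatorname{logit}B_{kr}+(1-t)\operatorname{logit}B_{lr}.$$
The oracle's statistic and its error for this pair are
$$L=\log\frac{\pi_kP_k(x)}{\pi_lP_l(x)}=w^\top N+c_n,\qquad 
O_{kl}=\sum_x\min\{\pi_kP_k(x),\pi_lP_l(x)\},$$
where $c_n$ is deterministic.

The embedding enters through one number for each pair. Put
$$u=w+\frac{\alpha}{1-\alpha}\,\frac{\sum_r\pi_rm_rw_r}{\sum_r\pi_rm_r}\,\mathbf 1,\qquad 
S_0=\Delta^{-2\alpha}B\operatorname{diag}(\boldsymbol\pi),\qquad g=S_0^{-1}u,$$
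and define
$$V_{kl}(\alpha)=\sum_{r,s}\pi_r\pi_s\,v(m_r)\,v(B_{rs})\Big(\frac{g_s}{\delta_r^{2\alpha}}-\frac{2\alpha u_r}{\delta_r}\Big)^2. \tag{1}$$
This will be the variance of the noise that the embedding adds to $L$. The noise arises because the eigenvector equation weights each neighbor of vertex $0$ by that neighbor's own noisy position.

To express the cost of this noise, let $\Lambda$ be Lebesgue measure if $w_1,\dots,w_K$ generate a dense subgroup of $\mathbb R$. Otherwise they generate $h\mathbb Z$ for some $h>0$, and we let $\Lambda$ be $h$ times counting measure on $c_n+h\mathbb Z$. For a standard normal variable $\zeta$, put
$$\mathcal R(V)=\inf_{\kappa\in\mathbb R}\int\Big(e^{(1-t)\ell}\,\mathbb P[\ell+\sqrt V\zeta\le\kappa]+e^{-t\ell}\,\mathbb P[\ell+\sqrt V\zeta>\kappa]\Big)\Lambda(d\ell), \tag{2}$$
and let $F_{kl}(V)=\mathcal R(V)/\mathcal R(0)$. This factor depends on $n$ only through the offset $c_n \bmod h$ in the lattice case.

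**Lemma 4.** If $V>V'\ge0$, then $\inf_nF_{kl}(V)/F_{kl}(V')>1$. In the nonlattice case,
$$F_{kl}(V)=e^{t(1-t)V/2}.$$
In the lattice case, $|\log F_{kl}(V)-t(1-t)V/2|\le2h\le2\max_r|w_r|$.

**Theorem 5 (Sharp lower bound).** Assume Definition 1. Fix $M$ and a rational $\alpha\in[0,1)$. Then $O_{kl}\asymp n^{-1/2}e^{-nI_{kl}}$ and $R_{\rm or}\sim\sum_{k<l}O_{kl}$, while
$$R_\alpha\ \ge\ (1-o_{\mathbb P}(1))\sum_{k<l}O_{kl}\,F_{kl}\big(V_{kl}(\alpha)\big). \tag{3}$$
There is a number $M_0(K,\alpha)$ such that, for $M\ge M_0$, the ratio of $R_\alpha$ to the sum in (3) tends to one in probability. For ASE and LSE one may take $M_0=K^2$. Pairwise linear tests attain the bound for ASE, and pairwise quadratic tests attain it for LSE.

From now on, the stated comparisons assume $M\ge M_0$ for each normalization involved.

**Corollary 6.** In the setting of Theorem 5, the ratio $R_\alpha/R_{\rm or}$ is bounded in probability. It tends to one in probability if and only if $\alpha=\frac12$ and $w$ is a constant vector for every pair minimizing $I_{kl}$. Otherwise it exceeds a constant greater than one with probability tending to one.

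Thus ASE and LSE have the same error exponent, whatever the value of $\rho^\star$. We write **ASE > LSE** if $\mathbb P[R_{1/2}\ge(1+c)R_0]\to1$ for some $c>0$, and define ASE < LSE symmetrically. For two blocks, Lemma 4 and Theorem 5 give
$$\text{ASE}>\text{LSE}\iff V(0)<V(\tfrac12),\qquad \text{ASE}<\text{LSE}\iff V(0)>V(\tfrac12).$$

## 5 The role of network structure

### 5.1 The two-block stochastic block model

#### 5.1.1 Homogeneous balanced network structure

Let $B=\left[\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right]$ with $a\ne b$, and let $n_1=n_2$. CTP show that $\rho^\star-1$ has the sign of $3a(a-1)+3b(b-1)+8ab$. The error probabilities have a different discriminant.

**Theorem 7.** In this model, ASE > LSE if
$$a(a-1)+b(b-1)+4ab>0,$$
and ASE < LSE if the reverse strict inequality holds. The ratios $R_0/R_{\rm or}$ and $R_{1/2}/R_{\rm or}$ converge in probability. Their limits are bounded by an absolute constant over all $a\ne b$, and both limits tend to $\sqrt e$ as $a\to b$.

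For example, $(a,b)=(\frac35,\frac15)$ gives $\rho^\star=\frac{77}{80}$, which favors LSE. But $V(\frac12)/V(0)=\frac{21}{20}$, so ASE has the smaller error.

#### 5.1.2 Core-periphery network structure

Let $B=\left[\begin{smallmatrix}a&b\\b&b\end{smallmatrix}\right]$ with $a>b$, so that block one is the core. For $\pi_1=\frac12$ and $\pi_1=\frac14$, the numerical results of CTP favor LSE when $a$ is small. That preference does not hold for the error probabilities.

**Theorem 8.** If $\pi_1\ge\frac15$, then ASE > LSE for all $0<b<a<1$. The constant $\frac15$ cannot be replaced by $\frac16$.

#### 5.1.3 Full rank models near rank one

The gain from choosing the better embedding is bounded for each model. It is not bounded over all models, even when the edge probabilities stay away from zero and one.

**Theorem 9.** Fix any two-block $\boldsymbol\pi$ and any $\Gamma>1$, and let
$$B=\begin{bmatrix}p^2+\epsilon&pq\\pq&q^2\end{bmatrix}.$$
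For each sufficiently small fixed $\epsilon>0$, the following hold with probability tending to one.

1. If $(p,q)=(\frac12,\frac14)$, then $R_0>\Gamma R_{1/2}$.
2. If $(p,q)=(\frac9{10},\frac12)$, then $R_{1/2}>\Gamma R_0$.

### 5.2 The $K$-block model with homogeneous balanced network structure

Let $B$ have diagonal entries $a$ and off-diagonal entries $b\ne a$, and let $n_r=n/K$. Put
$$\Theta=\frac1K\cdot\frac{1-a}{b}+\frac{K-1}{K}\cdot\frac{1-b}{a}.$$
For $a>b$, CTP prove that $\rho^\star>1$ exactly when $\Theta<\frac43$. Define also
$$\lambda=\frac{a-b}{a+(K-1)b},\qquad h=|\operatorname{logit}a-\operatorname{logit}b|,\qquad 
\bar m=\frac{\sqrt{ab}}{\sqrt{ab}+\sqrt{(1-a)(1-b)}}.$$

**Theorem 10.** In this model, for rational $\alpha\in[0,1)$,
$$\frac{R_\alpha}{R_{\rm or}}\ \xrightarrow{\ \mathbb P\ }\ 2\tanh(h/4)\sum_{j\in\mathbb Z}e^{hj/2}\,\Phi\Big(-\frac{hj}{\sqrt{V(\alpha)}}\Big), \tag{4}$$
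where
$$V(\alpha)=\frac{2h^2}{(a-b)^2}\Big\{v(\bar m)\Big[v(a)+v(b)+4Kab\lambda^2\alpha\big(1-(1-\alpha)\Theta\big)\Big]+(K-2)v(b)^2\Big\}. \tag{5}$$
The limit is strictly increasing in $V(\alpha)$. In particular, ASE > LSE if $\Theta<2$, and ASE < LSE if $\Theta>2$.

For $a>b$, the two criteria compare as follows.

| Region | Preferred by $\rho^\star$ | Smaller error |
|---|---|---|
| $\Theta<4/3$ | ASE | ASE |
| $4/3<\Theta<2$ | LSE | ASE |
| $\Theta>2$ | LSE | LSE |

**Remark (The threshold $4/3$).** By (5), ASE beats the normalization $\alpha>0$ exactly when $\Theta<1/(1-\alpha)$. So $4/3$ is the true threshold between ASE and the embedding with $\alpha=\frac14$. A neighbor's degree enters twice, once through its embedded position and once through the weight on its edge to vertex $0$. This produces the factor $2\alpha$ in (1).

**Remark (The best normalization).** Expression (5) is minimized over $[0,1)$ at $\alpha=\frac12\max\{0,1-1/\Theta\}$, which is less than $\frac12$. In every homogeneous balanced model, some weaker normalization therefore strictly improves on LSE.

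## 6 Discussion and Conclusions

For dense full-rank models and rules of bounded order, the choice between ASE and LSE changes the optimal error by a constant factor. Theorem 5 identifies that factor. In homogeneous models it supports CTP's conclusion that LSE suits sparser graphs, though on a smaller region. In their core-periphery model it strengthens the case for ASE.

The lower bound concerns one embedded row and a rule chosen without the edges of that vertex. It does not apply to refinement procedures that return to those edges. The lower bound passes to $\mathbb ER_\alpha$ by Fatou's lemma, but we prove attainment only for the conditional risk. Singular block matrices, growing $K$, and densities that vanish with $n$ are not covered.

## 7 Supplementary material

### 7.1 Proof of Lemma 4

For $V>0$, let $\phi_V$ be the $\mathcal N(0,V)$ density and put
$$p_k(y)=\int e^{(1-t)\ell}\phi_V(y-\ell)\Lambda(d\ell),\qquad p_l(y)=\int e^{-t\ell}\phi_V(y-\ell)\Lambda(d\ell).$$
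The ratio $p_k/p_l$ is the mean of $e^\ell$ in an exponential family with natural parameter $y/V$. It increases from $0$ to $\infty$, so a threshold test is optimal among all tests. The same is clear for $V=0$. Thus the infimum in (2) is attained, and
$$\mathcal R(V)=\int\min(p_k,p_l)\,dy,\qquad \mathcal R(0)=\int\min(e^{(1-t)\ell},e^{-t\ell})\,\Lambda(d\ell). \tag{6}$$

Let $V>V'$. The optimal test at noise level $V$ is a randomized test at level $V'$, obtained by adding independent noise. It always gives both decisions positive probability, so it is strictly suboptimal at level $V'$. Hence $\mathcal R(V)>\mathcal R(V')$.

Since $p_k\le Ce^{(1-t)y}$ and $p_l\le Ce^{-ty}$, dominated convergence shows that (6) is continuous in the lattice offset. The offsets form a compact circle, so the strict inequality is uniform in $n$.

For Lebesgue measure, $p_k=e^{(1-t)y+(1-t)^2V/2}$ and $p_l=e^{-ty+t^2V/2}$. These cross at $y=(2t-1)V/2$, and integration gives
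$$\mathcal R(V)=\frac{e^{t(1-t)V/2}}{t(1-t)}.$$
In the lattice case, summing geometric series shows that $\int_{\ell\le y}e^{(1-t)\ell}d\Lambda$ and $\int_{\ell>y}e^{-t\ell}d\Lambda$ are within a factor $e^h$ of their Lebesgue counterparts, for every $y$. Conditioning on $\zeta$ in (2) gives the same comparison for $\mathcal R(V)$ and $\mathcal R(0)$. ∎

### 7.2 Expansion of the embedded position

Let $\mu_r=(\pi_sB_{rs})_{s\le K}$, and write row $j$ of $AZ/n$ as $(\mu_{\tau_j}+\varepsilon_j)^\top$. The following limits hold in probability:
$$\begin{gathered}
n^{-1}\|A-ZBZ^\top\|\to0,\qquad n^{0.4}\max_j|\varepsilon_j|\to0,\qquad n^{-1/2}\sum_{\tau_j=r}\varepsilon_j\to0,\\
\sum_{\tau_j=r}\varepsilon_j\varepsilon_j^\top\to\pi_r\operatorname{diag}\big(\pi_sv(B_{rs})\big)_{s\le K}.
\end{gathered} \tag{7}$$
The first follows from $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(n^3)$, the second from Hoeffding's inequality, and the third from Chebyshev's inequality. In the last, the expectation converges to the stated limit. Resampling one edge changes the sum by an amount with mean square $O(n^{-3})$, so the Efron–Stein inequality gives variance $O(n^{-1})$.

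By the subsequence criterion for convergence in probability, it suffices to prove Theorem 5 for deterministic sequences $A$ satisfying (7). We assume this from now on.

Put $\beta=\alpha/(1-\alpha)$. Define $T_\alpha(y)=y/(\mathbf 1^\top y)^\alpha$ when $\mathbf 1^\top y>0$, and $T_\alpha(0)=0$. On this domain its inverse is $T^-(y)=y(\mathbf 1^\top y)^\beta$. Extend $T^-$ to $\mathbb R^K$ by the same formula if $\beta$ is an integer, and by using $|\mathbf 1^\top y|^\beta$ otherwise. Let
$$d=\mathbf 1^\top x,\qquad \mathcal X=\{x: d\ge\tfrac n2\min\nolimits_{r,s}B_{rs}\}.$$

**Lemma 11.** There are an invertible matrix $G_*$ and an $n\times K$ matrix $\Xi_*$, neither depending on $x$, such that $\hat N=nT^-(G_*^\top Y)$ has the following properties for large $n$.

(a) $\max_x|\hat N-N|=o(n)$.

(b) On $\mathcal X$ we have $\mathbf 1^\top\hat N>0$ and $G_*^\top Y=T_\alpha(\hat N/n)$. Moreover,
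$$\hat N=N+e+\beta\,\frac{\mathbf 1^\top e}{d}\,N+O(|e|^2/n),\qquad e=\Xi_*^\top x+f(x),$$
where $|f(x)|\le C$ and $|f(x)-f(x')|\le Cn^{-1/2}|x-x'|$ on $\mathcal X$.

(c) $Z^\top\Xi_*=0$ and $\|\Xi_*\|\le C$. The vector $\xi=\Xi_*u$ satisfies $\max_j|\xi_j|\to0$ and $\sum_jv(m_{\tau_j})\xi_j^2\to V_{kl}(\alpha)$.

*Proof.* If $x=0$, then $Y=\hat N=N=0$. Assume $d\ge1$. All estimates below are uniform in $x$.

*Step 1: the invariant subspace.* Put $\omega=(d/n)^{2\alpha}$ and $\Omega=\operatorname{diag}((A\mathbf 1+x)/n)^{2\alpha}$. The matrix being embedded is a positive multiple of
$$\frac1n\begin{bmatrix}0&\omega^{-1/2}x^\top\Omega^{-1/2}\\ \omega^{-1/2}\Omega^{-1/2}x&\Omega^{-1/2}A\Omega^{-1/2}\end{bmatrix}. \tag{8}$$
Its off-diagonal blocks have norm at most $Cn^{\alpha-1}d^{1/2-\alpha}=o(1)$. By (7), its lower block is within $o(1)$ of $n^{-1}Z\Delta^{-\alpha}B\Delta^{-\alpha}Z^\top$. That matrix has the same range as $Z$, and its $K$ nonzero eigenvalues stay away from zero.

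By the Davis–Kahan theorem, the leading invariant subspace of (8) has a basis
$$\begin{bmatrix}\omega^{1/2}H_0^\top\\ \Omega^{1/2}H\end{bmatrix},\qquad \|H-Z\|+\omega^{1/2}|H_0|=o(\sqrt n).$$
Let $J=(Z^\top Z)^{-1}Z^\top$ and $\Pi=I-ZJ$, so that $\|J\|\le Cn^{-1/2}$. Multiplying the basis by $(JH)^{-1}=I+o(1)$, we may assume
$$H=Z+\Xi,\qquad Z^\top\Xi=0.$$

Invariance gives a $K\times K$ matrix $S$ such that
$$H_0^\top S=\frac{x^\top H}{n\omega},\qquad HS=WH+E,\qquad\text{where } W=\frac{\Omega^{-1}A}{n},\quad E=\frac{\Omega^{-1}xH_0^\top}{n}. \tag{9}$$
Applying $J$ and $\Pi$ to the second equation gives
$$S=J(WH+E),\qquad \Xi S=\Pi(WH+E). \tag{10}$$
Here $W=n^{-1}Z\Delta^{-2\alpha}BZ^\top+o(1)$ and $\|E\|=o(\sqrt n)$. Hence $S=S_0+o(1)$ and $\|\Pi W\|=o(1)$.

*Step 2: the noise matrix.* The first equation in (9) now gives
$$\|E\|\le Cn^{2\alpha-2}d^{3/2-2\alpha}(1+\|\Xi\|)=o(1)(1+\|\Xi\|).$$
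Row $j$ of $WZ$ is $T_{2\alpha}(\mu_{\tau_j}+\varepsilon_j)^\top+O(1/n)$, so (7) gives $\|\Pi WZ\|\le C$. It follows from (10) that
$$\|\Xi\|\le C,\qquad \|\Xi-\Pi WZS_0^{-1}\|=o(1).$$

Let $\Xi_*$ be the value of $\Xi$ at $x=\mathbf 1$. The function $y\mapsto g^\top T_{2\alpha}(y)$ has value $u_r$ at $\mu_r$. Its gradient there is
$$\nabla_r=\delta_r^{-2\alpha}g-2\alpha u_r\delta_r^{-1}\mathbf 1.$$
By Taylor's theorem and (7), the vector $\Xi_*u$ differs from $(\nabla_{\tau_j}^\top\varepsilon_j)_j$ by a vector of norm $o(1)$. The second and fourth limits in (7) now give (c).

*Step 3: the position of vertex $0$.* In our basis, the matrix of block means is $J\Omega^{1/2}H=\Delta^\alpha+o(1)$. Define
$$G(x)=J\Omega^{1/2}HS,\qquad G_*=G(\mathbf 1),\qquad \tilde H(x)=HG(x)^{-1}G_*.$$
Then $G(x)=\Delta^\alpha S_0+o(1)$. Definition 2 and (9) give the exact identity
$$G_*^\top Y=(d/n)^{-\alpha}\,\tilde H(x)^\top x/n. \tag{11}$$
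Since $(d/n)^{-\alpha}|\Xi^\top x|/n\le Cn^{\alpha-1}d^{1/2-\alpha}$, the right side is $T_\alpha(N/n)+o(1)$. Uniform continuity of $T^-$ on bounded sets gives (a).

*Step 4: dependence on $x$.* Take $x,x'\in\mathcal X$, and mark quantities computed from $x'$ with primes. Put
$$D_x=|x-x'|,\qquad D_H=\|H-H'\|,\qquad D_S=\|S-S'\|.$$
On $\mathcal X$, equation (9) gives $|H_0|\le C$ and $|H_0-H_0'|\le C(n^{-1/2}D_x+n^{-1/2}D_H+D_S)$. Therefore
$$\|E-E'\|\le C(D_x/n+D_H/n+D_S/\sqrt n).$$

The $j$th diagonal entries of $\Omega^{-1}$ and $\Omega^{1/2}$ change by $O(|x_j-x_j'|/n)$. The rows of $H'$ and $AH'/n$ are bounded. Hence
$$\|(W-W')H'\|+\|(\Omega^{1/2}-\Omega'^{1/2})H'\|\le CD_x/n.$$
Taking differences in (10) yields
$$D_S\le Cn^{-1/2}(D_H+D_x/n),\qquad D_H\le C(D_S+D_x/n)+o(1)D_H.$$
Thus $D_H\le CD_x/n$ and $D_S\le CD_xn^{-3/2}$. In turn,
$$\|G(x)-G(x')\|\le CD_xn^{-3/2},\qquad \|\tilde H(x)-\tilde H(x')\|\le CD_x/n.$$

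The function $f(x)=(\tilde H(x)-\tilde H(\mathbf 1))^\top x$ therefore satisfies the bounds in (b). Since $\tilde H(\mathbf 1)=Z+\Xi_*$, we have $\tilde H(x)^\top x=N+e$ with $|e|\le C\sqrt n$. Applying $T^-$ to (11) gives
$$\hat N=(N+e)(1+\mathbf 1^\top e/d)^\beta,$$
and (b) follows. ∎

### 7.3 A local limit theorem at the decision boundary

We use exponential tilting as in Bahadur and Rao (1960), followed by the classical Fourier argument for local limit theorems (Breiman, 1968, Chapter 10).

Fix $k<l$ and write $V=V_{kl}(\alpha)$. Under $Q$, let the $x_j$ be independent Bernoulli$(m_{\tau_j})$ variables. Then
$$\pi_kP_k=z_ne^{(1-t)L}Q,\qquad \pi_lP_l=z_ne^{-tL}Q, \tag{12}$$
where $z_n=\sum_x(\pi_kP_k(x))^t(\pi_lP_l(x))^{1-t}\asymp e^{-nI_{kl}}$. The first-order condition for $t$ gives $\mathbb E_QL=O(1)$. Conditioning on all counts except one with $w_r\ne0$ gives
$$\sup_yQ[y\le L\le y+1]\le Cn^{-1/2}. \tag{13}$$

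Pass to a subsequence on which every lattice offset converges, and let $\Lambda$ now denote the limiting measure. This is legitimate by the continuity proved in Section 7.1.

Put $\sigma^2=\sum_r\pi_rv(m_r)w_r^2$. Let $\mathsf N$ be a centered Gaussian vector with covariance $\operatorname{diag}(\pi_rv(m_r))$, and let $\gamma$ be its law given $w^\top\mathsf N=0$. This law has a density on $w^\perp$. Let $N^\perp$ and $\hat N^\perp$ be the orthogonal projections onto $w^\perp$ of $(N-\mathbb E_QN)/\sqrt n$ and $(\hat N-\mathbb E_QN)/\sqrt n$.

**Lemma 12.** There are bounded numbers $\bar f_n$ such that $\hat L=w^\top\hat N+c_n-\bar f_n$ satisfies
$$\sigma\sqrt{2\pi n}\ Q\big[(L,\hat N^\perp,\hat L-L)\in\cdot\,\big]\ \longrightarrow\ \Lambda\otimes\gamma\otimes\mathcal N(0,V). \tag{14}$$
Convergence is against bounded continuous functions with bounded support in the first coordinate. Also, on $\mathcal X$,
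$$\mathbb E_Q\big[e^{|\hat L-L|}\mid N\big]\le C. \tag{15}$$

*Proof. Step 1: reduction to linear statistics.* Extend $u^\top f$ to $\{0,1\}^n$ with the same Lipschitz constant. Let $\bar f_n$ be a $Q$-median of the extension, which is bounded.

Apply the bounded differences inequality to Hamming distance. With probability at least $1-Ce^{-cn^{0.2}}$, the point $x$ is within Hamming distance $n^{0.6}$ of both $\{u^\top f\le\bar f_n\}$ and $\{u^\top f\ge\bar f_n\}$. The Euclidean distances are then at most $n^{0.3}$, so $|u^\top f(x)-\bar f_n|\le Cn^{-0.2}$.

By Lemma 11(c), $\mathbb E_Q\Xi_*^\top x=0$. Hoeffding's inequality gives $|e|\le n^{0.1}$ and $|N-\mathbb E_QN|\le n^{0.6}$, with the same form of probability bound. On these events, $w+\beta(w^\top N/d)\mathbf 1=u+O(n^{-0.4})$. Lemma 11(b) therefore gives
$$\hat L-L=\xi^\top x+o(1),\qquad \hat N^\perp=N^\perp+o(1),$$
outside a set of $Q$-probability $o(n^{-1/2})$. It remains to prove (14) for $(L,N^\perp,\xi^\top x)$.

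*Step 2: Fourier inversion.* Fix $\vartheta\in w^\perp$ and $\eta\in\mathbb R$, and put
$$\varphi_n(\nu)=\mathbb E_Q\exp(i\nu L+i\vartheta^\top N^\perp+i\eta\xi^\top x).$$
We have $|\mathbb E_Qe^{iyx_j}|\le\exp(-c\operatorname{dist}(y,2\pi\mathbb Z)^2)$. The coefficient of $x_j$ in the exponent is $\nu w_{\tau_j}$ plus a perturbation, and the squares of these perturbations sum to $O(1)$. Hence
$$|\varphi_n(\nu)|\le C\exp\Big(-cn\sum_r\operatorname{dist}(\nu w_r,2\pi\mathbb Z)^2\Big).$$
This is at most $Ce^{-c'n\nu^2}$ on any fixed compact interval in the nonlattice case. The same bound holds on $[-\pi/h,\pi/h]$ in the lattice case.

Since $Z^\top\xi=0$, the variables $\xi^\top x$ and $N$ are uncorrelated. Lemma 11(c) and Lindeberg's theorem give
$$\varphi_n(\nu/\sqrt n)\to e^{-\eta^2V/2}\,\mathbb Ee^{i(\nu w+\vartheta)^\top\mathsf N}.$$
The integral of this limit over $\nu$, divided by $2\pi$, is $e^{-\eta^2V/2}\hat\gamma(\vartheta)/(\sigma\sqrt{2\pi})$. Here $\hat\gamma$ is the characteristic function of $\gamma$.

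In the lattice case, use
$$\mathbf 1\{L=y\}=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{i\nu(L-y)}d\nu,\qquad y\in c_n+h\mathbb Z.$$
Dominated convergence and Lévy's continuity theorem give (14) at each lattice point, which suffices.

In the nonlattice case, let $\psi$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence give
$$\sigma\sqrt{2\pi n}\ \mathbb E_Q\big[\psi(L)e^{i\vartheta^\top N^\perp+i\eta\xi^\top x}\big]\to\hat\gamma(\vartheta)e^{-\eta^2V/2}\int\psi.$$
Apply this to $\psi(y)=e^{isy}\psi_0(y)$ for each real $s$, where $\psi_0(y)=(\sin^2y+\sin^2(\sqrt2y))/y^2>0$. Lévy's theorem gives weak convergence of the measures weighted by $\psi_0(L)$. Dividing by $\psi_0$ on compact intervals proves (14).

*Step 3: the exponential moment.* On $\mathcal X$, Lemma 11(b) gives $|\hat L-L|\le C(1+|\Xi_*^\top x|)$. Given $N$, the neighbors of vertex $0$ in the different blocks are independent uniform samples without replacement.

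The expectation of a convex function of a sample sum can only increase under sampling with replacement (Hoeffding, 1963, Theorem 4). Let $y$ be a fixed real multiple of a column of $\Xi_*$. It has bounded norm and sums to zero on each block, so
$$\mathbb E_Q[e^{y^\top x}\mid N]\le\prod_r\Big(1+\frac1{n_r}\sum_{\tau_j=r}(e^{y_j}-1-y_j)\Big)^{N_r}\le e^{C|y|^2}\le C.$$
Summing over the columns and both signs gives (15). ∎

### 7.4 Proof of Theorem 5

Put $\epsilon_n=z_n/(\sigma\sqrt{2\pi n})$. By (12)–(14),
$$O_{kl}=z_n\,\mathbb E_Q\min(e^{(1-t)L},e^{-tL})\sim\epsilon_n\mathcal R(0). \tag{16}$$
This gives the stated order of $O_{kl}$. The term for this pair in (3) is asymptotic to $\epsilon_n\mathcal R(V)$.

We use the Tarski–Seidenberg theorem, which states that projections of semialgebraic sets are semialgebraic (Bochnak, Coste and Roy, 1998). Treating polynomial coefficients as variables gives a uniform consequence: under a fixed semialgebraic map, preimages of sets of order $M$ have order bounded in terms of $M$ and the map. Both $T_\alpha$ and $T^-$ are semialgebraic because $\alpha$ is rational.

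#### 7.4.1 The lower bound

Let $\mathcal E_{kl}=\mathcal E_{lk}=\{|N-\mathbb E_QN|\le n^{0.6}\}$, where $Q$ belongs to the pair $\{k,l\}$. These events lie in $\mathcal X$ for large $n$.

We first show that, for fixed $k$, they are eventually disjoint as $l$ varies. Suppose that $\{k,l\}$ and $\{k,l'\}$ have the same vector $m$. Then the logits of rows $l$ and $l'$ of $B$ lie on one ray from $\operatorname{logit}m$. The first-order conditions give both rows the same divergence $\sum_r\pi_r\mathrm{KL}(m_r\,\|\,\cdot)$ as row $k$. This divergence is strictly convex in the logits and is minimized at $\operatorname{logit}m$, so it strictly increases along the ray. Thus the two rows coincide, and $l=l'$.

The error of any rule $\chi_n$ is therefore at least the sum over $k<l$ of
$$\pi_kP_k[\chi_n\ne k,\ \mathcal E_{kl}]+\pi_lP_l[\chi_n=k,\ \mathcal E_{kl}]. \tag{17}$$
Even if $\chi_n$ is an arbitrary function of $x$, this is at least
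$$O_{kl}-z_nQ[\mathcal E_{kl}^c]=(1-o(1))O_{kl}.$$
This proves the lower bound for $R_{\rm or}$ and handles pairs with $V=0$.

Now suppose $V>0$ and $\chi_n$ has order $M$. The pair $(\hat N^\perp,\hat L)$ is an invertible affine function of $\hat N$. By Lemma 11(b), there are sets $\mathcal S_n\subset w^\perp\times\mathbb R$ of bounded order such that, on $\mathcal X$,
$$\chi_n(Y)=k\iff(\hat N^\perp,\hat L)\in\mathcal S_n.$$

Discard any zero polynomials defining $\mathcal S_n$, and scale the rest to have unit coefficient vectors. Every subsequence has a further subsequence on which their number and the admitted sign patterns are constant and their coefficients converge. The limiting polynomials are nonzero, so their zero sets have Lebesgue measure zero.

Split the complement of these zero sets into open sets $\mathcal S$ and $\mathcal S'$, according to whether or not the sign pattern is admitted. Each compact subset of $\mathcal S$ eventually lies in $\mathcal S_n$. Each compact subset of $\mathcal S'$ eventually lies outside $\mathcal S_n$.

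Apply (12) and (14) to continuous functions with values in $[0,1]$ and compact support in these open sets, using also a cutoff in $L$. Then increase the functions and the cutoff. The lower limit of (17) divided by $\epsilon_n$ is at least
$$\int_{\mathcal S'}p_k(y)\,\gamma(ds)\,dy+\int_{\mathcal S}p_l(y)\,\gamma(ds)\,dy\ \ge\ \int\min(p_k,p_l)\,dy=\mathcal R(V).$$
The inequality uses the fact that $\gamma$ has a density. Summing over pairs proves (3).

#### 7.4.2 Attainment

For each pair, choose an optimal threshold $\kappa$ in (2). If $V=0$, choose one that is not an atom of $\Lambda$; in the lattice case any sufficiently small $\kappa>0$ works. Let $k$ beat $l$ if $\hat L>\kappa$, and let $l$ beat $k$ otherwise. Output the label that wins all its comparisons, or label $1$ if there is none.

This rule has order bounded in terms of $K$ and $\alpha$. The statistic $\hat L$ is affine in $Y$ for $\alpha=0$ and quadratic for $\alpha=\frac12$, so order $K^2$ suffices in those cases. By (12), its error is at most the sum over pairs of
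$$z_n\,\mathbb E_Q\big[e^{(1-t)L}\mathbf 1\{\hat L\le\kappa\}+e^{-tL}\mathbf 1\{\hat L>\kappa\}\big]. \tag{18}$$

By Lemma 11(a), the integrand is always at most $e^{o(n)}$. Since $Q[\mathcal X^c]\le e^{-cn}$, the set $\mathcal X^c$ contributes $o(\epsilon_n)$.

On $\mathcal X$, Markov's inequality and (15) bound the conditional mean of the integrand given $N$ by $C\min(e^{(1-t)L},e^{-tL})$. By (13), the part with $|L|>s$ contributes at most $Ce^{-cs}\epsilon_n$.

For bounded $L$ we apply (14), noting that $\{\hat L=\kappa\}$ is null under the limit. Letting $s\to\infty$ shows that (18) is asymptotic to $\epsilon_n\mathcal R(V)$. This proves attainment.

Finally, the same comparisons made with $L$ and threshold zero give $R_{\rm or}\le\sum_{k<l}O_{kl}$. ∎

### 7.5 Proof of Corollary 6

Pairs that do not minimize $I_{kl}$ are negligible, and the remaining $O_{kl}$ have the same order. By Lemma 4, it remains only to decide when $V_{kl}(\alpha)=0$.

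First, $u\ne0$. Indeed, $u=0$ would force $w$ to be constant, and then $u=(1+\beta)w\ne0$.

By (1), $V=0$ means that $g_s=2\alpha u_r\delta_r^{2\alpha-1}$ for all $r,s$. Then $g=g_1\mathbf 1$ with $g_1\ne0$, and $u=S_0g$ gives $u_r=g_1\delta_r^{1-2\alpha}$. Substituting yields $g_1=2\alpha g_1$. Hence $\alpha=\frac12$, and both $u$ and $w$ are constant.

Conversely, $S_0\mathbf 1=\mathbf 1$ when $\alpha=\frac12$. Adding a constant vector to $u$ therefore leaves (1) unchanged, and a constant $w$ gives $V=0$. ∎

The last observation shows that we may take $u=w$ when computing both $V(0)$ and $V(\frac12)$.

### 7.6 Derivations for the sub-models

#### 7.6.1 Proof of Theorem 10

By symmetry, take $(k,l)=(1,2)$. Then $t=\frac12$, $c_n=0$ and $w=\pm h(1,-1,0,\dots,0)^\top$. Also $m_1=m_2=\bar m$ and $m_r=b$ for $r\ge3$, so $u=w$.

The optimal threshold in (2) is zero by symmetry, and $\mathcal R(0)=h\sum_je^{-h|j|/2}=h\coth(h/4)$. Theorem 5 gives (4).

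All the $\delta_r$ equal $(a+(K-1)b)/K$, and $Bw=(a-b)w$. The expression squared in (1) is therefore
$$\frac K{a-b}(w_s-2\alpha\lambda w_r).$$
Remove the common factor $h^2/(a-b)^2$. Each $r\ge3$ then contributes $2v(b)^2$, and each of $r=1,2$ contributes
$$v(\bar m)\Big[v(a)(1-2\alpha\lambda)^2+v(b)(1+2\alpha\lambda)^2+4(K-2)v(b)\alpha^2\lambda^2\Big]. \tag{19}$$
The identities
$$v(a)+(K-1)v(b)=Kab\,\Theta,\qquad v(a)-v(b)=\lambda Kab(\Theta-1)$$
give (5). In particular, $V(\frac12)-V(0)$ is a positive multiple of $2-\Theta$. Lemma 4 completes the proof. ∎

#### 7.6.2 Proof of Theorem 7

For $K=2$, we have $2ab(2-\Theta)=a(a-1)+b(b-1)+4ab$. Convergence and the ranking follow from Theorem 10.

Write the logits of $a$ and $b$ as $s\pm h/2$. Substitution in (5) gives
$$V(0)=\frac{h^2}{\sinh^2(h/2)}\cdot\frac{1+\cosh s\cosh(h/2)}{1+\cosh s}\le\frac{h^2\cosh(h/2)}{\sinh^2(h/2)}.$$
The right side is bounded over $h>0$. Since $|\lambda|<1$, equation (19) gives $V(\frac12)\le4V(0)$.

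For every real $y$, we have $\sum_{hj<y}e^{hj/2}\le e^{y/2}/(1-e^{-h/2})$. Taking $y=\sqrt V\zeta$ and averaging shows that (4) is at most $2e^{V/8}$. Both limits are therefore bounded by an absolute constant.

As $a\to b$, we have $h\to0$ and $\lambda\to0$, and both variances tend to $4$. Lemma 4 gives the limit $\sqrt e$. ∎

#### 7.6.3 Proof of Theorem 8

Put $h=\operatorname{logit}a-\operatorname{logit}b$. Then $w=(h,0)^\top$, $m_2=\delta_2=b$ and $\delta_1=b+\pi_1(a-b)$. The first-order condition gives $m_1=h^{-1}\log\frac{1-b}{1-a}\in(b,a)$. Taking $u=w$, we find
$$g=\frac{h\,\delta_1^{2\alpha}}{a-b}\Big(\frac1{\pi_1},-\frac1{\pi_2}\Big)^\top.$$
Equation (1) becomes
$$\begin{aligned}
\frac{(a-b)^2}{h^2}V(0)&=v(m_1)\Big(v(a)+\frac{\pi_1}{\pi_2}v(b)\Big)+\frac{v(b)^2}{\pi_1},\\
\frac{(a-b)^2}{h^2}V(\tfrac12)&=\frac{v(m_1)}{\delta_1^2}\Big(b^2v(a)+\frac{\pi_1}{\pi_2}a^2v(b)\Big)+\frac{v(b)^2\delta_1^2}{\pi_1b^2}.
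\end{aligned}$$
Subtracting gives
$$\frac{a-b}{h^2}\big(V(\tfrac12)-V(0)\big)=(1-b)^2(\delta_1+b)-v(m_1)\frac{\delta_1-b}{\delta_1^2}\big[\delta_1(1-a-b)-ab\big]. \tag{20}$$

Let $\ell=(a-b)/\log(a/b)$. We have
$$\log\frac{1-b}{1-a}\le\frac{a-b}{1-a},\qquad h=\int_b^a\frac{dp}{p(1-p)}\ge\frac{\log(a/b)}{1-b}.$$
Together with $1-m_1<1-b$, these give $v(m_1)(1-a)\le(1-b)^2\ell$. The bracket in (20) is less than $\delta_1(1-a)$. Hence (20) is positive whenever
$$\ell\le\frac{\delta_1(\delta_1+b)}{\delta_1-b}.$$
The right side exceeds $\delta_1+2b=3b+\pi_1(a-b)$.

With $y=a/b$, the function $\ell/b=\int_0^1y^s\,ds$ is concave. Its tangent at $y=e^{3.7}$ has slope $0.1990\ldots$ and takes the value $2.81\ldots$ at $y=1$. Thus $\ell<3b+(a-b)/5$, and (20) is positive for $\pi_1\ge\frac15$.

For $\pi_1=\frac16$, take $a=49b$ and let $b\to0$. Then $\delta_1=9b$ and $m_1/b\to48/\log49$. Expression (20), divided by $b$, tends to
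$$10-\frac89\cdot\frac{48}{\log49}<0.$$
So ASE < LSE for all sufficiently small fixed $b$. ∎

#### 7.6.4 Proof of Theorem 9

As $\epsilon\to0$, we have $\det B=\epsilon q^2$ and $(\det B)B^{-1}\to(q,-p)^\top(q,-p)$. The vector $\delta$ tends to a positive multiple of $(p,q)^\top$. The quantities $w,m,t$ converge, and the limits of $t$ and the $m_r$ lie in $(0,1)$.

Taking $u=w$ in (1) gives
$$\begin{aligned}
(\det B)^2\,V(0)&\to(C_1+C_2)(qw_1-pw_2)^2,\\
(\det B)^2\,V(\tfrac12)&\to(C_1q^2+C_2p^2)(w_1-w_2)^2,
\end{aligned}$$
where the right sides are evaluated at $\epsilon=0$ and
$$C_r=\pi_rv(m_r)\Big(\frac{q^2v(B_{r1})}{\pi_1}+\frac{p^2v(B_{r2})}{\pi_2}\Big)>0.$$

For $(p,q)=(\frac12,\frac14)$, we have $w=(\log\frac73,\log\frac{15}7)^\top$. Then $|qw_1-pw_2|>0.16$ and $p|w_1-w_2|<0.05$. Since $q<p$, it follows that $V(0)-V(\frac12)\to\infty$.

For $(p,q)=(\frac9{10},\frac12)$, we have $w=(\log\frac{99}{19},\log\frac{27}{11})^\top$. Then $|qw_1-pw_2|<0.02$ and $q|w_1-w_2|>0.37$. It follows that $V(\frac12)-V(0)\to\infty$.

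By Lemma 4 and Theorem 5, $\log(R_0/R_{1/2})$ is within $4\max_r|w_r|+o_{\mathbb P}(1)$ of $t(1-t)(V(0)-V(\frac12))/2$. Both claims follow. ∎
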